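# Linear convergence of Fischer–Burmeister descent under an error bound for monotone Lipschitz second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan and Chen proved that a derivative-free descent method for the Fischer–Burmeister merit function $\Psi$ converges linearly on smooth, strongly monotone second-order cone complementarity problems. We add a correction costing one function evaluation per trial step and remove both strong monotonicity and differentiability. Suppose that the problem is solvable and that the mapping is monotone, and Lipschitz around the initial level set. Then $\Psi$ decreases to zero. Under a Lipschitz error bound, the merit values and the iterates converge linearly, at a rate determined by the Lipschitz constant, the error bound constant and the line search parameters alone. For globally Lipschitz mappings, this error bound is also necessary for uniform linear convergence. Hölder error bounds give polynomial rates, and strict feasibility gives $\Psi(\zeta^k)=O(1/k)$. We also weaken the hypotheses under which the uncorrected method converges linearly, and exhibit a monotone linear problem on which it is sublinear.

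**Keywords:** second-order cone complementarity problem; Fischer–Burmeister function; derivative-free methods; error bound; linear convergence

## 1. Introduction

Given a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, the *second-order cone complementarity problem* (SOCCP) asks for a vector $\zeta$ with
$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle\zeta,F(\zeta)\rangle=0. \tag{1}$$
Here $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m}$ and $\mathcal K^{n_i}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n_i-1}: x_1\ge\|x_2\|\}$. The Fischer–Burmeister (FB) function and its merit function are
$$\phi(x,y)=(x^2+y^2)^{1/2}-x-y,\qquad \psi(x,y)=\tfrac12\|\phi(x,y)\|^2,$$
with powers taken in the Jordan algebra of $\mathcal K$. Put $\Phi(\zeta)=\phi(\zeta,F(\zeta))$ and $\Psi(\zeta)=\psi(\zeta,F(\zeta))$. The solution set $\mathcal S$ of (1) is the zero set of $\Psi$ [8].

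Following Yamada, Yamashita and Fukushima [21], Pan and Chen [14] minimize $\Psi$ along convex combinations of $-\nabla_x\psi$ and $-\nabla_y\psi$, so that no Jacobian of $F$ is needed. Their main result [14, Theorem 5.1] is the Q-linear convergence of $\Psi(\zeta^k)$. It assumes that $F$ is strongly monotone, has a Lipschitz Jacobian around the initial level set, and satisfies one of two further conditions at infinity. The guaranteed relative decrease is exponentially small in the largest $n_i$.

The linear rates for related methods [4, 12, 15, 21] also rest on strong monotonicity. Bi, Pan and Chen [1] later showed that $\|\phi\|$ is equivalent to the natural residual, which supplies the error bound that was missing in [14]. More recently, Li, Meng and Yang [11] obtained a linear rate for derivative-free descent on the D-gap function with nonsmooth $F$. They allow some nonmonotone mappings, but require a restricted form of strong monotonicity, which fails for the skew-symmetric problem of Section 6.

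In this article we correct the step of [14] and adapt its line search. For solvable problems with $F$ monotone, and Lipschitz around the initial level set, we prove the following.

- The merit values decrease to zero, even if the level set is unbounded (Theorem 4.1).
- A Lipschitz error bound yields linear convergence of the values and the iterates, at a rate involving neither $n$ nor the structure of $\mathcal K$. Solutions may be degenerate or non-isolated. Hölder error bounds yield polynomial rates (Theorem 5.1).
- The linear rate holds for every solvable monotone linear complementarity problem over $\mathbb R^n_+$. For globally Lipschitz $F$, the error bound is equivalent to uniform linear convergence (Corollary 5.1).

Section 6 returns to the method of [14] itself. It proves the conclusion of [14, Theorem 5.1] under weaker hypotheses, and shows that monotonicity and an error bound do not suffice for that method.

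The correction is modelled on the extragradient and forward–backward–forward methods [10, 20]. For projection methods, linear convergence under an error bound [17] and an $O(1/k)$ rate for the squared residual [3] are known. To our knowledge, such guarantees have not been obtained for a Jacobian-free method that decreases $\Psi$ at every step. The main new tool is Proposition 3.2. It bounds the curvature of $\psi$ along $(\nabla_y\psi,\nabla_x\psi)$ by a multiple of $\langle\nabla_x\psi,\nabla_y\psi\rangle$, a quantity that can be far smaller than $\psi$.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, independent in particular of $\mathcal K$. The symbol $\succeq$ denotes the positive semidefinite order, and $\|\cdot\|_{\rm op}$ the spectral norm.

## 2. Preliminaries

On each block the Jordan product is $x\circ y=(\langle x,y\rangle,\;x_1y_2+y_1x_2)$, and $L_xy:=x\circ y$. We use the classical representation of this product by spin systems (see [9]). It serves only in the proofs of Section 3.

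**Lemma 2.1.** *The space $\mathbb R^n$ can be identified with a space of real symmetric matrices containing $I$ so that, for a positive multiple $\tau$ of the trace,*
$$x\circ y=\tfrac12(xy+yx),\qquad \langle x,y\rangle=\tau(xy),\qquad x\in\mathcal K\iff x\succeq0 .$$

*Proof.* Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $Z=\mathrm{diag}(1,-1)$ and $\Gamma_j=Z^{\otimes(j-1)}\otimes X\otimes I_2^{\otimes(n-j)}$. These matrices are symmetric and traceless, and $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$. Send a block $(x_1,x_2)$ to $x_1I+\sum_j(x_2)_j\Gamma_j$, whose eigenvalues are $x_1\pm\|x_2\|$. Place the blocks on the diagonal and take $\tau=2^{-n}\mathrm{tr}$. ∎

For arbitrary matrices of this size put $\langle h,k\rangle=\tau(h^Tk)$ and $\|h\|^2=\langle h,h\rangle$. We freely use the following standard facts.

- $\|hk\|$ is at most $\|h\|_{\rm op}\|k\|$ and at most $\|h\|\|k\|_{\rm op}$.
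- For symmetric $h,k,l$ we have $\|h\circ k\|\le\|hk\|$, and $\langle h\circ k,l\rangle=\tau(hkl)$ is symmetric in its three arguments.
- If $h,k\succeq0$, then $\tau(hk)\ge0$, with equality only if $hk=0$.
- If $0\preceq h\preceq k$, then $\|h\|\le\|k\|$ and $h^{1/2}\preceq k^{1/2}$.

**Definition 2.1.**

(a) $F$ is *monotone* if $\langle\zeta-\xi,F(\zeta)-F(\xi)\rangle\ge0$ for all $\zeta,\xi$. It is *strongly monotone* with modulus $\mu>0$ if the left side is always at least $\mu\|\zeta-\xi\|^2$.

(b) The SOCCP is *strictly feasible* if $\zeta,F(\zeta)\in\operatorname{int}\mathcal K$ for some $\zeta$.

(c) An *error bound of order* $\alpha\in[0,1]$ holds if $\mathcal S\ne\emptyset$ and, for some $\kappa,\epsilon>0$,
$$\operatorname{dist}(\zeta,\mathcal S)\le\kappa\|\Phi(\zeta)\|^\alpha\quad\text{whenever } 0<\|\Phi(\zeta)\|\le\epsilon. \tag{2}$$
The case $\alpha=1$ is the *Lipschitz* error bound.

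## 3. Some properties of $\psi$ and $\Psi$

Call $w=(x,y)$ *regular* if $x^2+y^2$ is positive definite, and *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. Regular points are those where the polynomial $\det(x^2+y^2)$ is nonzero. They are therefore dense, and $\psi$ is infinitely differentiable at each of them. We write
$$z=(x^2+y^2)^{1/2},\qquad p=z-x=y+\phi,\qquad q=z-y=x+\phi,$$
$$a=\nabla_x\psi(w),\qquad b=\nabla_y\psi(w),\qquad H=\langle a,b\rangle,\qquad V=(b,a),$$
and, at regular points, $g=L_z^{-1}\phi$.

**Lemma 3.1** ([6, Propositions 1 and 2]). *The function $\psi$ is continuously differentiable. At regular points, $a=-p\circ g$ and $b=-q\circ g$.*

The next lemma follows computations of Tseng [19] for the semidefinite cone.

**Lemma 3.2.**

(a) *We have $0\preceq p,q\preceq2z$ and $pq+qp=\phi^2$. In particular, $\langle p,q\rangle=\psi$.*

(b) *For symmetric $h$ we have $\|xh\|,\|yh\|\le\|zh\|\le\sqrt2\|z\circ h\|$ and $\|ph\|,\|qh\|\le2\|zh\|$. Moreover,*
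$$\langle p\circ h,q\circ h\rangle=\tfrac12\|p^{1/2}hq^{1/2}\|^2+\tfrac14\|\phi h\|^2. \tag{3}$$

(c) *At regular points, $(1-\sqrt2)I\preceq g\preceq(1+\sqrt2)I$.*

*Proof.* (a) Since $x^2,y^2\preceq z^2$, we have $-z\preceq x,y\preceq z$. The identity follows by expanding both sides and using $z^2=x^2+y^2$.

(b) The inequalities follow from $\|xh\|^2+\|yh\|^2=\|zh\|^2$ and $2\|z\circ h\|^2=\|zh\|^2+\tau(zhzh)$. The left side of (3) expands to $\frac12\tau(phqh)+\frac14\tau((pq+qp)h^2)$.

(c) Since $(x+y)^2\preceq2z^2$, we have $-\sqrt2z\preceq x+y\preceq\sqrt2z$. The map $L_z^{-1}h=2\int_0^\infty e^{-sz}he^{-sz}\,ds$ preserves order and sends $z$ to $I$. Now use $g=I-L_z^{-1}(x+y)$. ∎

Taking $h=g$ in (3) shows that, at regular points, $H\ge0$ and
$$\|\phi g\|\le2\sqrt H,\qquad \|p^{1/2}gq^{1/2}\|\le\sqrt{2H}. \tag{4}$$

**Lemma 3.3.** *At regular points,*
$$\|gzg\|\le4\sqrt H,\quad \|zg^2\|\le8\sqrt H,\quad \|g\circ a\|,\|g\circ b\|\le12\sqrt H,\quad |\tau(gab)|\le10H .$$

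*Proof.* Work in an orthonormal basis in which $g=\mathrm{diag}(g_i)$. Let $s=\mathrm{diag}(s_i)$, with $s_i=1$ if $g_i\ge0$ and $s_i=-1$ otherwise. The matrix $G=gzg+s(gzg)s$ satisfies $G\succeq gzg\succeq0$. Its entries are $2g_ig_jz_{ij}$ if $s_i=s_j$, and zero otherwise. The entries of $g\circ\phi=g\circ(g\circ z)$ are $\frac14(g_i+g_j)^2z_{ij}$. When $s_i=s_j$ we have $0\le g_ig_j\le\frac14(g_i+g_j)^2$. Hence
$$\|gzg\|\le\|G\|\le2\|g\circ\phi\|\le4\sqrt H .$$

The second estimate follows from $zg^2=2\phi g-gzg$. Next, $-4\,g\circ a=g^2p+pg^2+2gpg$, so Lemma 3.2 gives $\|g\circ a\|\le\|zg^2\|+\|gzg\|$. The same argument applies to $b$.

Finally, expanding $a$ and $b$ and using $pq+qp=\phi^2$ gives
$$4\tau(gab)=3\tau(g^2pgq)+\tfrac12\tau(g^3\phi^2).$$
We have $\|p^{1/2}g^2q^{1/2}\|^2=\tau(pg^2qg^2)\le4\tau(zg^2zg^2)=4\|gzg\|^2$. By (4) and the Cauchy–Schwarz inequality, $|\tau(g^2pgq)|\le8\sqrt2H$. Also $|\tau(g^3\phi^2)|\le\|g\|_{\rm op}\|\phi g\|^2\le4(1+\sqrt2)H$. These two bounds give the last estimate. ∎

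We can now derive the first-order properties of $\psi$. Part (a) replaces the dimension-dependent constants of [14, Proposition 3.2].

**Proposition 3.1.** *There is an absolute constant $C_1$ such that the following hold for every $w=(x,y)$ and every complementary $\bar w=(\bar x,\bar y)$.*

(a) *$H\ge0$, $\|a+b+\phi\|\le2\sqrt H$ and $(2-\sqrt2)\|\phi\|\le\|a+b\|\le(2+\sqrt2)\|\phi\|$. In particular, $\|\nabla\psi\|\le4\|\phi\|$ and $\|a+b\|^2\ge\frac23\psi$.*

(b) *$\langle x-\bar x,y-\bar y\rangle+\langle\phi,\,x+y-\bar x-\bar y\rangle+\psi\le0$.*

(c) *$2\psi(w)\le\langle\nabla\psi(w),w-\bar w\rangle+C_1H^{1/4}\|w-\bar w\|^{3/2}$.*

*Proof.* By continuity we may assume that $w$ is regular and $w\neq\bar w$.

(a) Since $p+q=z+\phi$, we have $a+b=-(I+g)\circ\phi$. By Lemma 3.2(c), the spectrum of the self-adjoint map $L_{I+g}$ lies in $[2-\sqrt2,2+\sqrt2]$. The remaining claims follow from (4) and $\|\nabla\psi\|^2=\|a+b\|^2-2H$.

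(b) Since $p,q\in\mathcal K$, we have $\langle q-\bar x,p-\bar y\rangle\le\langle q,p\rangle=\psi$. Substitute $q=x+\phi$ and $p=y+\phi$.

(c) By homogeneity, $\langle\nabla\psi(w),w\rangle=2\psi(w)$. It therefore suffices to bound
$$\langle\nabla\psi(w),\bar w\rangle=-\langle g,r\rangle,\qquad r:=p\circ\bar x+q\circ\bar y .$$
Put $\delta=\|w-\bar w\|$ and $\bar z=\bar x+\bar y$. As $\bar z^2=\bar x^2+\bar y^2$,
$$2r=(x-\bar x)^2+(y-\bar y)^2-(z-\bar z)^2 .$$
By (a), the function $\sqrt{2\psi}$ is 4-Lipschitz. Thus $\|\phi\|\le4\delta$ and $\|z-\bar z\|\lesssim\delta$.

For $\lambda>0$, let $\chi$ be the spectral projector of $g$ for the eigenvalues of modulus greater than $\lambda$. The last display gives $|\langle g-g\chi,r\rangle|\lesssim\lambda\delta^2$. We can write $g\chi=g^2f_1$ and $\chi=g^2f_2$ with $\|f_i\|_{\rm op}\le\lambda^{-i}$. Lemmas 3.2(b) and 3.3 then give
$$\|pg\chi\|\le16\sqrt H/\lambda,\qquad \|\bar x\chi\|\le\delta+\|z\chi\|\le\delta+8\sqrt H/\lambda^2 .$$
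Moreover, $|\langle g\chi,p\circ\bar x\rangle|=|\tau(g\chi p\,\bar x\chi)|\le\|pg\chi\|\|\bar x\chi\|$. The term $q\circ\bar y$ is treated in the same way. Altogether,
$$|\langle g,r\rangle|\lesssim\lambda\delta^2+\sqrt H\delta/\lambda+H/\lambda^3 .$$
Take $\lambda^2=\sqrt H/\delta$ if $H>0$, and let $\lambda\to0$ otherwise. ∎

The next inequality is the key to the article. Its case $t=0$ is the usual consequence of the Lipschitz continuity of $\nabla\psi$ (cf. [5]). For $h=-tV$, it improves the usual remainder $O(t^2\psi)$ to $O(t^2H)$.

**Proposition 3.2.** *There is an absolute constant $C_0>0$ such that, for all $w,h\in\mathbb R^{2n}$ and $t\in[0,1]$,*
$$\psi(w+h)\le\psi(w)+\langle\nabla\psi(w),h\rangle+C_0\big(t^2H(w)+\|h+tV(w)\|^2\big). \tag{5}$$

*Proof. Step 1.* We show that the Hessian form $Q$ of $\psi$ at a regular point satisfies
$$|Q(h_1,h_2)|\lesssim\|h_1\|\|h_2\|,\qquad |Q(V,h)|\lesssim\sqrt H\|h\|,\qquad |Q(V,V)|\lesssim H. \tag{6}$$
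For $h=(u,v)$, let $\eta(h)$ be the derivative of $\phi$ along $h$. Differentiating $z^2=x^2+y^2$ gives $z\circ\eta(h)=-p\circ u-q\circ v$. Hence, for $k\in\mathbb R^n$ and $k'=L_z^{-1}k$,
$$\langle\eta(h),k\rangle=-\langle u,p\circ k'\rangle-\langle v,q\circ k'\rangle .$$
Lemma 3.2(b) gives $\|p\circ k'\|,\|q\circ k'\|\le2\sqrt2\|k\|$, so $\|\eta(h)\|\le4\|h\|$.

By (3), the symmetric form $B(k_1,k_2)=\langle p\circ k_1,q\circ k_2\rangle+\langle q\circ k_1,p\circ k_2\rangle$ is positive semidefinite. Therefore
$$\langle\eta(V),k\rangle^2=B(g,k')^2\le B(g,g)B(k',k')\le2H\cdot16\|k\|^2 ,$$
and $\|\eta(V)\|\lesssim\sqrt H$.

Let $h_i=(u_i,v_i)$ and $\eta_i=\eta(h_i)$. The derivative of $z$ along $h_i$ is $z_i'=u_i+v_i+\eta_i$. Its mixed second derivative $z''$ satisfies $z\circ z''=u_1\circ u_2+v_1\circ v_2-z_1'\circ z_2'$. Since $Q(h_1,h_2)=\langle\eta_1,\eta_2\rangle+\langle g,z\circ z''\rangle$, we obtain
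$$Q(h_1,h_2)=\langle\eta_1,\eta_2-g\circ(\eta_2+u_2+v_2)\rangle-\langle g\circ u_1,v_2+\eta_2\rangle-\langle g\circ v_1,u_2+\eta_2\rangle .$$
The first estimate in (6) follows because $\|g\|_{\rm op}\lesssim1$. If $h_1=V$, then $\eta_1$, $g\circ u_1$ and $g\circ v_1$ all have norm $\lesssim\sqrt H$, by the above and Lemma 3.3. This proves the second estimate. If also $h_2=V$, these bounds show that $|Q(V,V)+2\tau(gab)|\lesssim H$, and Lemma 3.3 gives the third.

*Step 2.* By continuity it suffices to prove (5) for regular $w$. Then $w_s=w+sh$ is regular for all but finitely many $s$. Define the continuous functions
$$\rho_s=h+tV(w_s),\qquad E(s)=t^2H(w_s)+\|\rho_s\|^2 .$$
Let $w_s$ be regular, and evaluate $Q$ and $V$ there. Inserting $h=\rho_s-tV$ in (6) gives
$$|Q(h,h)|\lesssim E(s),\qquad |Q(h,tV)|\lesssim E(s),\qquad |Q(h,h')|\lesssim\sqrt{E(s)}\,\|h'\|\quad\text{for all }h' .$$
With $J(u,v)=(v,u)$ we have $V=J\nabla\psi$ and $H=\frac12\langle\nabla\psi,J\nabla\psi\rangle$. Consequently
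$$E'(s)=t\,Q(h,tV)+2t\,Q(h,J\rho_s)\lesssim E(s).$$
Gronwall's inequality yields $E(s)\lesssim E(0)$ on $[0,1]$. Thus the $C^1$ function $s\mapsto\psi(w_s)$ has second derivative $Q(h,h)\lesssim E(0)$ outside a finite set. Integrating twice proves (5). ∎

We close the section with facts of a familiar type (cf. [1, 7]), with short proofs. Part (b) shows that Assumptions 3.1 and 3.2 of [14] are not needed under strong monotonicity.

**Proposition 3.3.** *Let $F$ be monotone.*

(a) *If the SOCCP is strictly feasible, then $\{\zeta:\|\Phi(\zeta)\|\le\epsilon\}$ is bounded for some $\epsilon>0$.*

(b) *If $F$ is strongly monotone with modulus $\mu$, then all level sets of $\Psi$ are bounded and there is a unique solution $\zeta^*$. Moreover, $\|F(\zeta)-F(\zeta^*)\|\le L\|\zeta-\zeta^*\|$ implies $\mu\|\zeta-\zeta^*\|\le(1+L)\|\Phi(\zeta)\|$.*

*Proof.* Take $w=(\zeta,F(\zeta))=(q-\phi,p-\phi)$.

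(a) Choose $\hat x$ and $r>0$ so that $\mathcal K$ contains the balls of radius $r$ about $\hat x$ and $\hat y=F(\hat x)$. Then $\langle\hat x,p\rangle\ge r\|p\|$ and $\langle\hat y,q\rangle\ge r\|q\|$. Expanding $\langle q-\phi-\hat x,p-\phi-\hat y\rangle\ge0$ gives
$$(r-\|\phi\|)(\|p\|+\|q\|)\le\psi+\langle\phi+\hat x,\phi+\hat y\rangle .$$
Hence $\epsilon=r/2$ works.

(b) Strong monotonicity at the points $\zeta$ and $-\phi$ gives $\mu\|q\|^2\le\psi-\langle\phi+F(-\phi),q\rangle$. So $q$, and hence $\zeta$, is bounded when $\phi$ is. Existence and uniqueness are classical [7, Theorem 2.3.3]. The last claim follows from Proposition 3.1(b). ∎

## 4. A descent method and global convergence

From now on $a,b,H$ are evaluated at $(\zeta,F(\zeta))$. For $t,\theta\in(0,1)$, define the trial step $u$ by
$$e=ta+F(\zeta-tb)-F(\zeta),\qquad u=-tb-\theta e. \tag{7}$$
Without the difference of values of $F$, this would be a positive combination of $-a$ and $-b$, as in [14]. To test the step, put
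$$v=F(\zeta+u)-F(\zeta),\qquad \rho=(\rho',\rho'')=(u+tb,\;v+ta),$$
$$\Delta=tH+\frac{\langle u,v\rangle}{t}+\|\rho\|^2 .$$
For monotone $F$, each of the three terms of $\Delta$ is nonnegative.

**Algorithm 4.1.**

*Step 0.* Choose $\zeta^0\in\mathbb R^n$, $\sigma\in(0,1)$ and $0<\gamma<\beta<1$. Set $k=0$.

*Step 1.* Stop if $\Psi(\zeta^k)=0$.

*Step 2.* Find the least integer $l\ge1$ such that, with $\zeta=\zeta^k$, $t=\gamma^l$ and $\theta=\beta^l$,
$$\Psi(\zeta+u)\le\Psi(\zeta)-\sigma\Delta. \tag{8}$$

*Step 3.* Set $\zeta^{k+1}=\zeta^k+u$, increase $k$ by one and return to Step 1.

Each trial uses two values of $F$, and no constant of the problem has to be known.

**Assumption 4.1.** *$F$ is monotone, and is Lipschitz with constant $L$ on*
$$\mathcal B=\{\zeta+d:\ \Psi(\zeta)\le\Psi(\zeta^0),\ \|d\|\le\|\Phi(\zeta^0)\|\}.$$

For monotone $F$, this holds if $F$ is globally Lipschitz, or if $F$ is locally Lipschitz and the level set is bounded. Let $\hat l$ be the least positive integer $l$ with
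$$\gamma^l\le\min\Big\{\frac1{10},\frac{1-\sigma}{C_0}\Big\},\qquad L\beta^l\le\frac12,\qquad \Big(\frac\beta\gamma\Big)^l\ge8(C_0+1),$$
and set
$$\hat t=\gamma^{\hat l},\qquad \nu=\frac{12}{12+\sigma\hat t(1-\gamma)}\in(0,1).$$
These numbers depend only on $L,\sigma,\beta,\gamma$.

**Lemma 4.1.** *Under Assumption 4.1, Algorithm 4.1 is well defined, $\Psi(\zeta^k)$ is nonincreasing, and every accepted $t$ lies in $[\hat t,\gamma]$.*

*Proof.* By induction, it suffices to verify (8) for $l=\hat l$ whenever $\Psi(\zeta)\le\Psi(\zeta^0)$. Since $\|a\|,\|b\|\le4\|\Phi(\zeta)\|$, the point $\xi=\zeta-tb$ lies in $\mathcal B$. Hence $\|e\|\le4t(1+L)\|\Phi(\zeta)\|$ and $\|u\|\le10t\|\Phi(\zeta)\|$, so $\zeta+u\in\mathcal B$ as well. Now
$$\rho'=-\theta e,\qquad \|\rho''-e\|=\|F(\zeta+u)-F(\xi)\|\le L\theta\|e\|\le\tfrac12\|e\| .$$
It follows that $\|\rho\|^2\le4\|e\|^2$ and $\langle\rho',\rho''\rangle\le-\frac\theta2\|e\|^2\le-\frac\theta8\|\rho\|^2$. Expanding $\langle\rho',\rho''\rangle$ gives the identity
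$$\langle a,u\rangle+\langle b,v\rangle=-tH-\frac{\langle u,v\rangle}t+\frac{\langle\rho',\rho''\rangle}t .$$
Proposition 3.2 with $h=(u,v)$ therefore yields
$$\Psi(\zeta+u)-\Psi(\zeta)\le-(1-C_0t)tH-\frac{\langle u,v\rangle}t-\Big(\frac\theta{8t}-C_0\Big)\|\rho\|^2\le-\sigma\Delta .\qquad∎$$

If the algorithm stops, it has found a solution, so we assume below that it does not. A subscript $k$ denotes the quantities accepted at iteration $k$, and $\Psi_k=\Psi(\zeta^k)$, $\Phi_k=\Phi(\zeta^k)$. Since $\sigma\|\rho_k\|^2\le\Psi_k$ and $u_k=\rho_k'-t_kb_k$,
$$\|u_k\|\le(4+\sigma^{-1/2})\|\Phi_k\|. \tag{9}$$

The next lemma follows the iterates in Minty's variable $\zeta+F(\zeta)$ [13].

**Lemma 4.2.** *Let Assumption 4.1 hold. Let $\bar\zeta\in\mathcal S$, $k\ge0$, $N\ge1$ and $R=(1+L)\|\zeta^k-\bar\zeta\|$. Then*
$$\Psi_{k+N}\le\nu\Psi_k+\frac{R^2}{6N}, \tag{10}$$
$$\|\zeta^j-\bar\zeta\|\le R+\sqrt{6N\Psi_k/\sigma}\qquad(k\le j\le k+N). \tag{11}$$

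*Proof.* Put $s_j=\zeta^j+F(\zeta^j)-\bar\zeta-F(\bar\zeta)$. Then $\|s_k\|\le R$, and monotonicity gives $\|s_j\|\ge\|\zeta^j-\bar\zeta\|>0$. We have
$$s_{j+1}=s_j+t_j\Phi_j+\omega_j,\qquad \omega_j=\rho_j'+\rho_j''-t_j(a_j+b_j+\Phi_j).$$
By Proposition 3.1(a), $\|\omega_j\|\le\sqrt2\|\rho_j\|+2\sqrt{t_jH_j}\le\sqrt{6\Delta_j}$. So (8) and the Cauchy–Schwarz inequality give
$$\Omega:=\sum_{j=k}^{k+N-1}\|\omega_j\|\le\sqrt{6N(\Psi_k-\Psi_{k+N})/\sigma}.$$

Proposition 3.1(b) and monotonicity give $\langle\Phi_j,s_j\rangle\le-\Psi_j$. With $c=2\hat t(1-\gamma)$, it follows that
$$\|s_j+t_j\Phi_j\|^2\le\|s_j\|^2-2t_j(1-t_j)\Psi_j\le\|s_j\|^2-c\Psi_j .$$
In particular $\|s_j\|\le R+\Omega$ for $k\le j\le k+N$, which proves (11). Taking square roots in the last display and using this bound, we get
$$\|s_{j+1}\|\le\|s_j\|-\frac{c\Psi_j}{2(R+\Omega)}+\|\omega_j\|\qquad(k\le j<k+N).$$
Summing over $j$ and using $\Psi_j\ge\Psi_{k+N}$ gives
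$$cN\Psi_{k+N}\le2(R+\Omega)^2\le4R^2+\frac{24N}\sigma(\Psi_k-\Psi_{k+N}).$$
Thus $(24+c\sigma)\Psi_{k+N}\le24\Psi_k+4\sigma R^2/N$, which implies (10). ∎

**Theorem 4.1.** *If Assumption 4.1 holds and $\mathcal S\ne\emptyset$, then $\Psi_k\to0$. In particular, every accumulation point of $\{\zeta^k\}$ lies in $\mathcal S$.*

*Proof.* Let $\Psi_\infty=\lim_k\Psi_k$. Letting first $N\to\infty$ and then $k\to\infty$ in (10) gives $\Psi_\infty\le\nu\Psi_\infty$. Hence $\Psi_\infty=0$. ∎

## 5. Linear convergence rate

The following lemma is needed only for the one-step rates with smooth $F$.

**Lemma 5.1.** *Let $F$ be continuously differentiable near $\zeta^*\in\mathcal S$, with Jacobian $M$ at $\zeta^*$. Suppose that $\operatorname{dist}(\zeta,\mathcal S)\le\kappa\|\Phi(\zeta)\|$ near $\zeta^*$. Then there is $c>0$ such that*
$$\|a+M^Tb\|^2+H\ge c\,\Psi(\zeta)\quad\text{for all }\zeta\text{ near }\zeta^* .$$

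*Proof.* Let $\bar\zeta$ be a solution nearest to $\zeta$. As $\zeta\to\zeta^*$, we have $\bar\zeta\to\zeta^*$ and $F(\zeta)-F(\bar\zeta)=M(\zeta-\bar\zeta)+o(\|\Phi\|)$, where $\Phi=\Phi(\zeta)$. Proposition 3.1(a) and (c) give
$$\|\Phi\|^2\le\kappa\|a+M^Tb\|\|\Phi\|+O\big(H^{1/4}\|\Phi\|^{3/2}\big)+o(\|\Phi\|^2).$$
If the claim failed, the right side would be $o(\|\Phi\|^2)$ along a sequence of non-solutions tending to $\zeta^*$. This is impossible. ∎

We can now prove the main result.

**Theorem 5.1.** *Suppose that Assumption 4.1 and the error bound (2) hold, and let $\{\zeta^k\}$ be generated by Algorithm 4.1. Let $k_0$ be the first index with $\|\Phi_{k_0}\|\le\epsilon$, and put*
$$\bar\nu=\frac{1+\nu}2<1,\qquad A=\frac{2(1+L)^2\kappa^2}{3(1-\nu)} .$$

(a) *If $\alpha=1$, then*
$$\Psi_{k+\lceil A\rceil}\le\bar\nu\,\Psi_k\qquad\text{for all }k\ge k_0,$$
*and $\{\zeta^k\}$ converges R-linearly to a solution $\zeta^*$.*

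(b) *If $\alpha=1$ and $F$ is continuously differentiable near this $\zeta^*$, then $\Psi_k\to0$ Q-linearly.*

(c) *If $0\le\alpha<1$, then $\Psi_k=O(k^{-1/(1-\alpha)})$. If also $\alpha>0$, then $\|\zeta^k-\zeta^*\|=O(k^{-\alpha/(2-2\alpha)})$ for some $\zeta^*\in\mathcal S$.*

*Proof.* The index $k_0$ exists by Theorem 4.1. Suppose that $k\ge k_0$ and $\Psi_k\le\Lambda\le\Psi_{k_0}$. Apply Lemma 4.2 with a solution nearest to $\zeta^k$ and with $N=\lceil A\Lambda^{\alpha-1}\rceil$. By (2), $R^2\le2(1+L)^2\kappa^2\Lambda^\alpha$. Also $N\Lambda\le A\Lambda^\alpha+\Lambda$. Hence
$$\Psi_{k+N}\le\nu\Lambda+\frac{1-\nu}2\Lambda=\bar\nu\Lambda,\qquad \operatorname{diam}\{\zeta^k,\dots,\zeta^{k+N}\}\le C\Lambda^{\alpha/2}, \tag{12}$$
with $C$ independent of $k$ and $\Lambda$.

Define $\Lambda_i=\bar\nu^i\Psi_{k_0}$ and $k_{i+1}=k_i+\lceil A\Lambda_i^{\alpha-1}\rceil$. By induction, $\Psi_k\le\Lambda_i$ for all $k\ge k_i$. If $\alpha>0$, the successive diameter bounds in (12) form a geometric series. The iterates then converge to some $\zeta^*\in\mathcal S$, and
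$$\|\zeta^k-\zeta^*\|=O(\Lambda_i^{\alpha/2})\qquad(k\ge k_i). \tag{13}$$

(a) Take $\Lambda=\Psi_k$ in (12), and use $k_i=k_0+i\lceil A\rceil$ in (13).

(b) Let $M$ be the Jacobian at $\zeta^*$. The matrix $P=\frac12(M+M^T)$ is positive semidefinite by monotonicity. By (9), $v_k=Mu_k+o(\|\Phi_k\|)$. Substituting $t_ka_k=\rho_k''-v_k$ and $t_kb_k=\rho_k'-u_k$ gives
$$t_k(a_k+M^Tb_k)=\rho_k''+M^T\rho_k'-2Pu_k+o(\|\Phi_k\|).$$
Furthermore,
$$\|Pu_k\|^2\le\|P\|_{\rm op}\langle u_k,Mu_k\rangle=\|P\|_{\rm op}\langle u_k,v_k\rangle+o(\Psi_k).$$
Since $\hat t\le t_k\le1$, it follows that $\|a_k+M^Tb_k\|^2+H_k\le C'\Delta_k+o(\Psi_k)$ for some $C'$. Lemma 5.1 now gives $\Delta_k\ge c'\Psi_k$ for some $c'>0$ and all large $k$. By (8), $\Psi_{k+1}\le(1-\sigma c')\Psi_k$ for these $k$.

(c) The numbers $\Lambda_i^{\alpha-1}$ grow geometrically, so $k_{i+1}=O(\Lambda_i^{\alpha-1})$. For $k_i\le k\le k_{i+1}$ this gives $\Lambda_i=O(k^{-1/(1-\alpha)})$. The claims follow from $\Psi_k\le\Lambda_i$ and (13). ∎

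Under strong monotonicity, a dimension-free contraction holds at every step.

**Theorem 5.2.** *Let $F$ be locally Lipschitz and strongly monotone with modulus $\mu$. For every $\zeta^0$, Assumption 4.1 holds with some $L$, and for all $k\ge0$,*
$$\Psi_{k+1}\le\Big(1-\frac{\sigma\hat t^{\,2}\mu}{3(1+L)^2}\Big)\Psi_k,\qquad \|\zeta^k-\zeta^*\|\le\frac{1+L}\mu\|\Phi_k\| .$$

*Proof.* Proposition 3.3(b) gives Assumption 4.1 and the second inequality. At an accepted step, $t(a+b)=\rho'+\rho''-u-v$ and $\Delta\ge\|\rho\|^2+\mu\|u\|^2$. Since $2\mu\le2L\le(1+L)^2$, Proposition 3.1(a) yields
$$\tfrac23\hat t^{\,2}\Psi_k\le\big(\sqrt2\|\rho\|+(1+L)\|u\|\big)^2\le\Big(2+\frac{(1+L)^2}\mu\Big)\Delta\le\frac{2(1+L)^2}\mu\Delta .$$
Now apply (8). ∎

**Corollary 5.1.** *Let $F$ be monotone and globally Lipschitz, and let $\mathcal S\ne\emptyset$.*

(a) *If $\mathcal K=\mathbb R^n_+$ and $F$ is affine, then from every starting point $\Psi_k\to0$ Q-linearly and $\{\zeta^k\}$ converges R-linearly to a solution.*

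(b) *If the SOCCP is strictly feasible, then $\Psi_k=O(1/k)$ from every starting point. If $F$ is also semialgebraic, for instance affine, then $\{\zeta^k\}$ converges to a solution.*

(c) *A Lipschitz error bound holds if and only if there are $C,\epsilon>0$ and $\lambda\in(0,1)$ such that $\Psi_k\le C\lambda^k\Psi_0$ for all $k$ and all starting points with $\|\Phi(\zeta^0)\|\le\epsilon$.*

*Proof.* (a) Polyhedral multifunctions are locally upper Lipschitz [16]. Applied at $0$ to the inverse of $\zeta\mapsto\min(\zeta,F(\zeta))$, this bounds $\operatorname{dist}(\zeta,\mathcal S)$ by a multiple of $\|\min(\zeta,F(\zeta))\|$ whenever the latter is small. Since $(2-\sqrt2)\|\min(x,y)\|\le\|\phi(x,y)\|$ [18], condition (2) holds with $\alpha=1$.

(b) Proposition 3.3(a) gives (2) with $\alpha=0$. In the semialgebraic case, $\operatorname{dist}(\cdot,\mathcal S)$ and $\|\Phi\|$ are continuous semialgebraic functions with the same zeros on the compact set $\{\|\Phi\|\le\epsilon\}$. The Łojasiewicz inequality [2, Corollary 2.6.7] then gives (2) with some $\alpha>0$.

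(c) The error bound implies the estimate by Theorem 5.1(a), with $k_0=0$. Conversely, the estimate and (9) show that the iterates reach or converge to a solution, and that
$$\operatorname{dist}(\zeta^0,\mathcal S)\le\sum_k\|u_k\|\le\frac{(4+\sigma^{-1/2})\sqrt C}{1-\sqrt\lambda}\,\|\Phi(\zeta^0)\| .\qquad∎$$

**Remark 5.1.** For fixed $L,\sigma,\beta,\gamma$, Theorem 5.1(a) halves $\Psi$ every $O(1+\kappa^2)$ iterations after $k_0$, and Theorem 5.2 halves it every $O(1/\mu)$ iterations. The implied constants are the same for all cones $\mathcal K$, in contrast with the bound in [14, Remark 5.1(a)].

## 6. The method without correction

The method of [14] sets $\zeta^{k+1}=\zeta^k+td$, where $d=-\theta a-(1-\theta)b$, $t=\gamma^l$ and $\theta=\beta^l$. Here $\sigma\in(0,\frac12)$, and $l\ge0$ is the least integer with
$$\Psi(\zeta^k+td)\le\Psi(\zeta^k)-\sigma t^2\|a+b\|^2. \tag{14}$$
Step 0 in [14] prints $\gamma>\beta$, but the proof of the rate there uses $\gamma<\beta$. For monotone $C^1$ mappings, the method is well defined and its accumulation points are solutions [14, Theorem 4.1]. The proof of that statement does not use the order of $\beta$ and $\gamma$.

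**Theorem 6.1.** *Let $F$ be monotone and continuously differentiable, and let $0<\gamma<\beta<1$. Let $\zeta^*$ be an accumulation point of the method of [14], and let $M$ be the Jacobian of $F$ there. Suppose that $\operatorname{dist}(\zeta,\mathcal S)\le\kappa\|\Phi(\zeta)\|$ near $\zeta^*$, and that*
$$\langle h,Mh\rangle=0\ \Longrightarrow\ Mh=0. \tag{15}$$
*Then $\Psi_k\to0$ Q-linearly and $\zeta^k\to\zeta^*$ R-linearly.*

*Proof.* By (15), $M^T$ vanishes on the kernel of the positive semidefinite matrix $M+M^T$. Hence there is $\lambda>0$ with $\langle h,Mh\rangle\ge\lambda\|M^Th\|^2$ for all $h$. We have
$$-\langle a+M^Tb,d\rangle=\theta\|a\|^2+\theta\langle a,M^Tb\rangle+(1-\theta)\big(H+\langle b,Mb\rangle\big). \tag{16}$$
For $\theta\le\frac12\min\{1,\lambda\}$, this is at least $\frac\theta2(\|a\|^2+\|M^Tb\|^2+H)$. By Lemma 5.1, it is thus at least $c\theta\Psi(\zeta)/4$ near $\zeta^*$.

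Since $\|d\|\le4\|\Phi(\zeta)\|$, we have $F(\zeta+td)-F(\zeta)=tMd+o(\|\Phi(\zeta)\|)$ as $\zeta\to\zeta^*$. Proposition 3.2, with its parameter set to zero, gives
$$\Psi(\zeta+td)-\Psi(\zeta)+\sigma t^2\|a+b\|^2\le\big(-ct\theta/4+Ct^2+o(1)\big)\Psi(\zeta),$$
with $C$ independent of $l$. Fix $l$ so large that $\beta^l\le\frac12\min\{1,\lambda\}$ and $c\beta^l>4C\gamma^l$. Then (14) holds for this $l$ on a ball $U$ about $\zeta^*$. Therefore $\zeta^k\in U$ implies
$$\Psi_{k+1}\le\vartheta\Psi_k,\qquad \vartheta=1-\tfrac23\sigma\gamma^{2l}.$$

Choose $k$ such that $\|\zeta^k-\zeta^*\|+4\|\Phi_k\|/(1-\sqrt\vartheta)$ is less than the radius of $U$. As $\|\zeta^{j+1}-\zeta^j\|\le4\|\Phi_j\|$, induction shows that all later iterates stay in $U$. Both conclusions follow. ∎

Condition (15) holds when $M$ is positive definite, and also when $M$ is symmetric and possibly singular. By Proposition 3.3(b), Theorem 6.1 applies to every strongly monotone $C^1$ mapping and every starting point. It therefore contains [14, Theorem 5.1], without the Lipschitz Jacobian or the conditions at infinity. Condition (15), however, cannot be dropped.

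**Proposition 6.1.** *Let $\mathcal K=\mathbb R^2_+$ and $F(\zeta)=(\zeta_2-1,\,1-\zeta_1)$. This problem is monotone and strictly feasible, has the unique solution $\zeta^*=(1,1)$, and has a Lipschitz error bound. For any $\beta,\gamma\in(0,1)$ and any $\zeta^0\ne\zeta^*$ sufficiently close to $\zeta^*$, the method of [14] satisfies $\Psi_k\ge c/\sqrt{k+1}$ for some $c>0$ and all $k$.*

*Proof.* The Jacobian $M$ is skew-symmetric, and the point $(\frac12,2)$ is strictly feasible. A solution has $\zeta_2\ge1$, which forces $\zeta_1=1$ and then $\zeta_2=1$. The error bound was established in the proof of Corollary 5.1(a).

Put $r=\|\zeta-\zeta^*\|=\|F(\zeta)\|$. Componentwise expansion near $\zeta^*$ gives
$$\Phi=-F+O(r^2),\qquad a=O(r^3),\qquad b=F+O(r^2).$$
Near $\zeta^*$ the function $\Psi$ is smooth and equals $\frac12r^2+O(r^3)$. So on some ball $U$ about $\zeta^*$ it is convex and satisfies $r^2/4\le\Psi\le r^2$. Since $\Psi_k$ decreases and steps have length at most $4\|\Phi_k\|$, all iterates stay in $U$ if $\zeta^0$ is close enough to $\zeta^*$.

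As $\langle b,Mb\rangle=0$, identity (16) gives $|\langle\nabla\Psi,d\rangle|\le C\Psi^2$ on $U$, uniformly in $\theta\in[0,1]$. By (14) and convexity, the accepted step satisfies
$$\tfrac23\sigma t^2\Psi_k\le\Psi_k-\Psi_{k+1}\le Ct\Psi_k^2 .$$
Thus $t=O(\Psi_k)$ and $\Psi_{k+1}\ge\Psi_k-C'\Psi_k^3$. For small $\Psi_0$ this gives $\Psi_{k+1}>0$ and $\Psi_{k+1}^{-2}\le\Psi_k^{-2}+C''$, which proves the claim. ∎

On the same problem, Algorithm 4.1 converges linearly from every starting point by Corollary 5.1(a).

## 7. Conclusions

With one extra function value per trial step, derivative-free FB descent converges linearly for monotone Lipschitz SOCCPs under a Lipschitz error bound. No differentiability is needed, and the rate depends on the problem only through the Lipschitz and error bound constants. The uncorrected method also converges linearly beyond the strongly monotone case, but not on all such problems.

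We have not optimized the absolute constants or tested the method numerically. For general solvable problems satisfying Assumption 4.1 we have proved only that $\Psi(\zeta^k)\to0$. Whether the iterates always converge in that case is left open.
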